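# Spherical Embeddings Are Exactly Optimal for Finite-Sample Linear Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question in self-supervised learning is which distribution the embeddings should follow. SPHERE-JEPA recently showed that the uniform distribution on the sphere minimizes three worst-case bias criteria at once, for linear ridge regression, $k$-nearest neighbors and kernel ridge regression. However, all three are infinite-sample criteria, and in that limit the linear probe sees only the second-moment matrix. In this work, we show that with finitely many labels the linear probe determines the distribution by itself. More precisely, let the number of labels exceed a polynomial in the dimension and the regularization parameters. Among all Borel distributions with unit second moment, the uniform distribution on the sphere then minimizes the worst-case bias of the actual ridge estimator. The inequality has no error term, and the minimizer is unique up to changing the signs of the embeddings. The same holds for the minimax mean squared error over linear estimators. For normalized embeddings, we add exact results for $k$-nearest neighbors and for the exponential kernel that need no lower bound on the sample size.

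## 1 Introduction

A self-supervised encoder is usually judged by freezing it and fitting a simple probe on a labeled sample. Since the task is unknown during pretraining, it is natural to look for the embedding distribution under which the probe has the smallest worst-case error. LeJEPA (Balestriero and LeCun, 2025) posed this problem and argued for an isotropic Gaussian.

Nicollier et al. (2026a) admitted distributions on manifolds and arrived at the sphere. Their main result, Theorem 4.4, combines three criteria. Population linear ridge regression gives isotropy. An asymptotic expansion for a population-radius version of $k$-NN gives uniformity on a fixed manifold. Population kernel ridge regression (KRR) with the exponential kernel selects the sphere.

That theorem does not cover a probe trained on finitely many labels. It also gives no reason to prefer the sphere if the probe is linear. The population ridge estimator has the same bias under the uniform sphere, the Gaussian $\mathcal N(0,I/d)$ and the uniform distribution on an orthonormal basis.

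In this work, we show that finite samples break all these ties in favor of the sphere. The central result is a sharp inequality for random matrices. Let $X_i$ be i.i.d. in $\mathbb R^d$ with $\mathbb E|X_i|^2=1$, and let $U_i$ be i.i.d. uniform on $\mathbb S^{d-1}$. There is an absolute constant $a$ such that, for $L>0$ and $n\ge(d+1/L)^a$,

$$
\mathbb E\operatorname{tr}\Big(LI+\sum_{i=1}^nX_iX_i^\top\Big)^{-1}\ \ge\ \mathbb E\operatorname{tr}\Big(LI+\sum_{i=1}^nU_iU_i^\top\Big)^{-1}.
$$

The threshold does not depend on the competing distribution. This is the main difficulty, because a competitor may have heavy tails or may share any finite number of moments with the sphere.

**Contributions.** *(i)* We prove this inequality and determine its equality cases. *(ii)* We deduce that a single probe, at finite sample size, characterizes the sphere under the integrated squared bias of Nicollier et al. (2026a). No density or manifold assumption is needed. *(iii)* We extend the conclusion to the worst-case query and to the full risk, variance included. *(iv)* We give short finite-sample results for $k$-NN and the exponential kernel.

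**Organization.** Section 2 fixes notation and Section 3 reviews earlier work. Section 4 states the results, and Section 5 discusses their limits. Appendix A states the intermediate results for ridge regression. Appendices B–D contain the proofs.

## 2 Notation and Setup

Let $d\ge2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Let $\mathcal P$ be the set of Borel probability measures $p$ on $\mathbb R^d$ with $\mathbb E_p|X|^2=1$. Set $\Sigma=\mathbb E_p[XX^\top]$ and $\sigma=\mathrm{Unif}(\mathbb S^{d-1})$.

We write $p\simeq\sigma$ if multiplying $X\sim p$ by an independent fair sign gives the law $\sigma$. The ridge criteria below do not change under such sign changes, so uniqueness up to $\simeq$ is the most one can ask of them.

**Labels and probe.** We observe $X_1,\dots,X_n$ i.i.d. from $p$, with labels $y_i=g(X_i)+\varepsilon_i$. The noise variables are i.i.d., centered, of variance $\eta^2$, and independent of the $X_i$. For $\lambda>0$, the ridge probe $\hat g(x)=\hat w^\top x$ minimizes $\frac1n\sum_i(y_i-w^\top X_i)^2+\lambda|w|^2$. Put

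$$
L=n\lambda,\qquad M=LI+\sum_{i=1}^nX_iX_i^\top,\qquad R(p)=\mathbb E\,M^{-1},\qquad F(p)=\operatorname{tr}R(p).
$$

For a linear target $g_w(x)=w^\top x$, we have $\mathbb E\hat w-w=-LR(p)w$.

## 3 Related Work

### 3.1 Target Distributions for JEPAs

The closest work is SPHERE-JEPA (Nicollier et al., 2026a), from which we take the integrated squared bias and both linear target classes. Later papers by that group study regularizers on the sphere and the identifiability of latent variables (Nicollier et al., 2026b,c). Tandon et al. (2026) propose locally uniform targets on the basis of entropy maximization. Das and Chaudhari (2026) study the conflict between Gaussian regularization and alignment. To our knowledge, none of these works determines the exact minimizer of a finite-sample probing error.

### 3.2 Random-Design Regression

Classical optimal design (Pukelsheim, 2006) optimizes a function of the population moment matrix, so it does not separate isotropic laws. For random design, Mourtada (2022) expresses the minimax excess risk of linear prediction through the expected trace of an inverse sample covariance matrix. He proves the lower bound $\eta^2d/(n-d+1)$ for all designs and compares it with the Gaussian value $\eta^2d/(n-d-1)$. He also explains informally why uniform directions and concentrated norms are favorable. Proposition 4.1 turns that intuition into an exact statement for the regularized problem. Dicker (2016) proves asymptotic minimaxity of ridge regression under Gaussian design. We use the same standard passage between minimax and Bayes risk.

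### 3.3 Energies on the Sphere

Two-point energies with kernel $(x^\top y)^j$ are squared norms of moment tensors. This classical fact shows that $\sigma$ minimizes them on the sphere; see Tan (2017). Our functional couples $n$ points. We combine the tensor argument with three other known tools: Gaussian integral formulas for determinants, the formula for the expected determinant of a scatter matrix (van der Vaart, 1965), and Bochner's identity.

## 4 Finite-Sample Optimality Criteria for Self-Supervised Representations

**Minimax formulation.** The integrated squared bias is $\mathrm{ISB}(g,p)=\int(\mathbb E\hat g(x)-g(x))^2\,dp(x)$. Here $\hat g$ is always the estimator computed from $n$ samples.

Nicollier et al. (2026a) use the ball $\{g_w:|w|\le1\}$ and the source class $\{T_pf:\|f\|_{L^2(p)}\le1\}$, where $T_p$ is the integral operator of the kernel. For the linear kernel, the source class is $\{g_w:w=\Sigma^{1/2}v,\ |v|\le1\}$. The two worst-case values are

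$$
\mathcal E_{\rm ball}(p)=L^2\|\Sigma^{1/2}R(p)\|^2,\qquad
\mathcal E_{\rm src}(p)=L^2\|\Sigma^{1/2}R(p)\Sigma^{1/2}\|^2 .
$$

We also consider the squared bias at the worst unit query, and the minimax linear risk:

$$
\mathcal E_{\rm pt}(p)=\sup_{|x|=1,\,|w|\le1}(\mathbb E\hat g(x)-g_w(x))^2=L^2\|R(p)\|^2,\qquad
\mathcal R(p)=\inf_{\tilde w}\sup_{|w|\le1}\mathbb E|\tilde w-w|^2 .
$$

The infimum is over estimators that are linear in the labels, with coefficients depending arbitrarily on $X_1,\dots,X_n$.

**Proposition 4.1 (Linear ridge regression).** *There is an absolute constant $a$ such that, if $L>0$ and $n\ge(d+1/L)^a$, then $F(p)\ge F(\sigma)$ for every $p\in\mathcal P$. Equality holds if and only if $p\simeq\sigma$.*

**$k$-nearest neighbors.** The ISB is not a useful criterion for $k$-NN over all distributions, since a point mass has zero ISB. We use the worst query instead. For $p$ on the sphere, let $\hat g(x)$ average the labels of the $k$ samples nearest to $x$, with ties broken by index. Define

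$$
\mathcal E_{n,k}(p)=\sup_{x\in\mathbb S^{d-1}}\ \sup_{\mathrm{Lip}(g)\le1}|\mathbb E\hat g(x)-g(x)|,
$$

where distances are geodesic.

**Proposition 4.2 ($k$-NN).** *For all $1\le k<n$, the unique minimizer of $\mathcal E_{n,k}$ among probability measures on the sphere is $\sigma$.*

**Kernel ridge regression.** Let $G=(e^{\kappa X_i^\top X_j})_{i,j\le n}$ with $\kappa>0$, and define

$$
\mathcal I(p)=\mathbb E\log\det(I+G/L)=\int_\lambda^\infty\mathbb E\operatorname{tr}\big[G(G+ntI)^{-1}\big]\frac{dt}t .
$$

This is the expected number of degrees of freedom of KRR, integrated along the regularization path. It is also twice the expected information gain of Gaussian process regression (Srinivas et al., 2010).

**Proposition 4.3 (Exponential KRR).** *For all $n\ge2$ and $\lambda,\kappa>0$, the unique maximizer of $\mathcal I$ among probability measures on the sphere is $\sigma$.*

The last two propositions are elementary complements. The main theorem uses only the linear probe.

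**Theorem 4.4 (Optimal geometry at finite sample size).** *There is an absolute constant $a$ such that, in each case below, the minimizers over $\mathcal P$ are exactly the distributions $p\simeq\sigma$:*

1. *$\mathcal E_{\rm src}$, if $\lambda>0$ and $n\ge(d+\lambda+1/\lambda)^a$;*
2. *$\mathcal E_{\rm ball}$, if $\lambda>d^{-1/2}$ and $n\ge\big(d+\lambda+1/(\lambda-d^{-1/2})\big)^a$;*
3. *$\mathcal E_{\rm pt}$, if $\lambda>0$ and $n\ge(d+1/(n\lambda))^a$;*
4. *$\mathcal R$, if $\eta>0$ and $n\ge(d+1/(d\eta^2))^a$.*

*In case 4, the minimal risk is attained by ridge regression with $\lambda=d\eta^2/n$. The range of $\lambda$ in case 2 is sharp: if $\lambda\le d^{-1/2}$, then $\sigma$ does not minimize $\mathcal E_{\rm ball}$ for any $n$.*

In these ranges, every Gaussian, every distribution with a Lebesgue density and every finitely supported distribution in $\mathcal P$ is strictly worse than the sphere. Either of Propositions 4.2 and 4.3 removes the remaining sign ambiguity.

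The counterexample for small $\lambda$ is a collapsed distribution, and it persists in the population limit when $\lambda<d^{-1/2}$. Proposition 4.1 of Nicollier et al. (2026a) therefore needs a restriction on $\lambda$ if its bias is weighted by $p$. The criteria $\mathcal E_{\rm src}$ and $\mathcal E_{\rm pt}$ need no such restriction.

## 5 Conclusion

A linear probe trained on finitely many labels is sensitive to the whole distribution of $XX^\top$. Once $n$ passes a polynomial threshold, the best distribution is the uniform one on the sphere. This supports spherical regularization without an appeal to nonlinear probes or to a population limit.

The result has limits. We have not computed the exponent $a$, and our proof gives a large one. We do not know whether Proposition 4.1 holds for every $n\ge2$, or at $\lambda=0$. At fixed $\lambda$, the advantage over another isotropic law tends to zero as $n$ grows. Finally, Propositions 4.2 and 4.3 use criteria other than the ISB, and we make no claim about the finite-sample ISB of the exponential kernel.

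## A Variations of the Expected Resolvent

We study $F$ along the segment from $\sigma$ to a competitor. Its first derivative penalizes variation in the norm. Its second derivative is the integral of a squared gradient against a weight that changes sign. Near the origin, Bochner's identity controls the negative part. Elsewhere the negative part is exponentially small. This forces any distribution at least as good as $\sigma$ to be so close to $\sigma$ that this remaining negative part vanishes.

**The segment.** Fix $p\in\mathcal P$ and $n>d$. Write $r=|x|^2$ and

$$
\nu=p-\sigma,\quad p_\tau=\sigma+\tau\nu\ \ (0\le\tau\le1),\quad N=L+\frac nd,\quad V=\int\frac{(r-1)^2}{1+r/N}\,dp,\quad J(p)=\mathbb E\log\det M .
$$

Note that $L+n\le dN$. The quantities $J(p_\tau)$ and $R(p_\tau)$ are polynomials in $\tau$. Dots denote derivatives in $\tau$.

**A potential on $\mathbb C^d$.** Let $h(t)=\int_0^t(1-e^{-v})\,dv/v$. For $z\in\mathbb C^d$, set

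$$
u(z)=\int h(|x^\top z|^2)\,d\nu(x),\qquad
\xi(z)=\frac{\partial u}{\partial\bar z}=\int x\,(x^\top z)\int_0^1e^{-t|x^\top z|^2}dt\,d\nu(x).
$$

The function $\zeta\mapsto h(|\zeta|^2)$ has bounded second derivatives, so $u$ is $C^2$. Also $|\xi(z)|\le2|z|$. We further define

$$
Z_\tau(z)=\int e^{-|x^\top z|^2}dp_\tau,\qquad H_\tau(z)=\int xx^\top e^{-|x^\top z|^2}dp_\tau,\qquad \Gamma_\tau=H_\tau/Z_\tau .
$$

Jensen's inequality gives $e^{-|z|^2}\le Z_\tau\le1$.

For a Hermitian matrix $A$, let $A^\perp$ be its compression to the complex hyperplane $\xi(z)^\perp$. If $\xi(z)=0$, use any fixed hyperplane. Let $e_j$ be the $j$th elementary symmetric function of the eigenvalues, and let $(m)_j=m(m-1)\cdots(m-j+1)$. Put

$$
P(t)=\sum_{j=0}^{d-1}(n-2)_j\,t^{d-1-j}e_j(\Gamma_\tau^\perp),\qquad
W_\tau=\pi^{-d}e^{-L|z|^2}Z_\tau^{n-2}P(L),\qquad \theta_\tau=\frac{P'(L)}{P(L)} .
$$

Integrals in $z$ are with respect to Lebesgue measure on $\mathbb C^d=\mathbb R^{2d}$. We abbreviate $s=N|z|^2$.

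**Lemma A.1 (Second variation).** *For $0\le\tau\le1$,*

$$
\ddot J=-n(n-1)\int W_\tau|\xi|^2,\qquad
\ddot F=n(n-1)\int(|z|^2-\theta_\tau)W_\tau|\xi|^2,
$$

$$
\|\ddot R\|\le n(n-1)\int(|z|^2+\theta_\tau)W_\tau|\xi|^2 .
$$

*Moreover,*

$$
0\le\theta_\tau(z)\le\frac{d-1}{L+(n-d)\lambda_{\min}(\Gamma_\tau(z))}. \tag{1}
$$

**Lemma A.2 (First variation).** *At $\tau=0$, we have $\dot F\ge nV/(dN)^3$ and $\dot J\le-nV/(2dN)^2$.*

**Lemma A.3 (Weighted gradient inequality).** *Let $\rho(z)=\int(r-1)(e^{-|x^\top z|^2}-1)\,dp$. If $N\ge600d$, then*

$$
\int_{s\le6d}\Big(s-d+\frac14\Big)e^{-s}|\xi|^2\ \ge\ -\frac{100d}N\int_{s\le6d}e^{-s}\rho^2 .
$$

**Convention on constants.** From now on, $\Lambda$ is a number with $\Lambda\ge d+1/L$, and $n\ge\Lambda^a$. The symbol $O(X)$ denotes a scalar or matrix of norm at most $\Lambda^cX$, where $c$ is absolute and independent of $a$. We choose $a$ last. Since $\Lambda\ge2$, this makes $n$ larger than any given absolute constant, and each factor $\Lambda^c$ smaller than any given positive power of $n$.

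We call $p$ *competitive* if $F(p)\le F(\sigma)+n/N^3$.

**Lemma A.4 (Competitive distributions).** *We have $F(\sigma)=d/N+O(n/N^3)$. If $p$ is competitive, then $V=O(1)$ and $\Sigma=I/d+O(n^{-1/2})$.*

**Proposition A.5 (Coercivity).** *Let $p$ be competitive, and define*

$$
Q_\tau=\frac1N\int(s+d)W_\tau|\xi|^2,\qquad
\mathcal B=\{z:\ s>6d\ \text{ and }\ \theta_\tau(z)>|z|^2/2\ \text{ for some }\tau\}.
$$

*There is $\epsilon=\Lambda^{-c}$, with $c$ absolute, such that $\mathcal B\subset\{\epsilon<|z|^2<2d/L\}$. Furthermore,*

$$
F(p)-F(\sigma)\ \ge\ \frac{nV}{2(dN)^3}+\frac{n(n-1)}{28d}\int_0^1(1-\tau)Q_\tau\,d\tau-n^2e^{-n^{3/4}}\mathbf 1_{\mathcal B\ne\emptyset}. \tag{2}
$$

## B Proofs: Linear Ridge Regression

### B.1 Proof of Lemma A.1

We first show that, for every real positive definite matrix $A$,

$$
-\iint\log\det(A+xx^\top+yy^\top)\,d\nu(x)\,d\nu(y)=\pi^{-d}\int e^{-z^*Az}\,|\xi|^2\det A^\perp . \tag{3}
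$$

Set $\alpha=x^\top A^{-1}x$, $\beta=y^\top A^{-1}y$, $c=x^\top A^{-1}y$, and

$$
D(t_1,t_2)=\frac{\det(A+t_1xx^\top+t_2yy^\top)}{\det A}=(1+t_1\alpha)(1+t_2\beta)-t_1t_2c^2 .
$$

Let $z$ have density $\pi^{-d}\det A\;e^{-z^*Az}$. Gaussian integration and the Woodbury formula give

$$
\mathbb E\Big[\overline{x^\top z}\;y^\top z\;e^{-t_1|x^\top z|^2-t_2|y^\top z|^2}\Big]=\frac{x^\top(A+t_1xx^\top+t_2yy^\top)^{-1}y}{D}=\frac c{D^2}.
$$

By Cramer's rule, $|\xi|^2\det A^\perp=\det A\cdot\xi^*A^{-1}\xi$. The right side of (3) is therefore

$$
\mathbb E[\xi^*A^{-1}\xi]=\iint\int_{[0,1]^2}\frac{c^2}{D^2}\,dt_1\,dt_2\,d\nu\,d\nu .
$$

Direct differentiation shows that $c^2/D^2=-\partial_1\partial_2\log D$. The inner integral thus equals $-\log D(1,1)+\log(1+\alpha)+\log(1+\beta)$. Since $\nu$ has mass zero, terms that depend on at most one of $x,y$ integrate to zero. This proves (3).

Differentiating (3) with respect to $A$ in a real symmetric direction $U$ gives

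$$
\iint\operatorname{tr}\big[U(A+xx^\top+yy^\top)^{-1}\big]d\nu\,d\nu
=\pi^{-d}\int e^{-z^*Az}|\xi|^2\big[z^*Uz\,\det A^\perp-\operatorname{tr}(U^\perp\operatorname{adj}A^\perp)\big]. \tag{4}
$$

Now take $A=LI+\sum_{i\le n-2}X_iX_i^\top$ with $X_i\sim p_\tau$. Then $-\ddot J$ and $\operatorname{tr}(U\ddot R)$ are $n(n-1)$ times the expectations of (3) and (4). Fubini's theorem applies because $A\succeq LI$, $|\xi|\le2|z|$, and the minors are affine in each $X_iX_i^\top$.

For fixed $z$, the factor $e^{-z^*Az}$ contributes $e^{-L|z|^2}Z_\tau^{n-2}$ and tilts each $X_i$ to a law with second-moment matrix $\Gamma_\tau$. For i.i.d. vectors $Y_i\in\mathbb C^j$, expanding the determinant gives $\mathbb E|\det(Y_1,\dots,Y_j)|^2=j!\det\mathbb E[Y_1Y_1^*]$. By Cauchy–Binet, the tilted expectations of $\det A^\perp$ and $\operatorname{tr}\operatorname{adj}A^\perp$ are therefore $P(L)$ and $P'(L)$.

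This gives $\ddot J$, and the choice $U=I$ gives $\ddot F$. The bound on $\ddot R$ follows by taking $U=vv^\top$ with $|v|=1$ and using $0\preceq U\preceq I$.

To prove (1), let $\gamma=\lambda_{\min}(\Gamma_\tau)$ and let $c_j$ be the $j$th term of $P(L)$. Then $\sum_j(d-1-j)c_j=LP'(L)$. For $j\le d-2$ we have $(j+1)e_{j+1}\ge(d-1-j)\gamma e_j$ and $n-2-j\ge n-d$. Hence $\sum_jjc_j\ge(n-d)\gamma P'(L)$. Adding the two relations proves (1). ∎

### B.2 Proof of Lemma A.2

Let $A=LI+\sum_{i\le n-1}X_iX_i^\top$ with $X_i\sim\sigma$. For a unit vector $\omega$, set $\alpha=\omega^\top A^{-1}\omega$ and $\beta=\omega^\top A^{-2}\omega$. Their joint law does not depend on $\omega$. They satisfy $\beta\ge\alpha^2$ and $\alpha\ge1/(L+n-1)$. It follows that

$$
\frac\alpha{1+\alpha}\ge\frac1{dN},\qquad\frac\alpha{1+r\alpha}\ge\frac1{dN(1+r/N)} .
$$

By the Sherman–Morrison formula and $\int(r-1)\,dp=0$,

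$$
\dot F=n\,\mathbb E\int\beta\Big[\frac1{1+\alpha}-\frac r{1+r\alpha}+\frac{r-1}{(1+\alpha)^2}\Big]dp
=n\,\mathbb E\int\frac{\alpha\beta(r-1)^2}{(1+\alpha)^2(1+r\alpha)}\,dp\ge\frac{nV}{(dN)^3}.
$$

Similarly, $\dot J=n\,\mathbb E\int[\log(1+t)-t]\,dp$, where $t=\alpha(r-1)/(1+\alpha)>-1$. Since $|t|\ge|r-1|/(dN)$,

$$
t-\log(1+t)\ge\frac{t^2}{2(1+|t|)}\ge\frac{(r-1)^2}{4(dN)^2(1+r/N)} .
$$

Integrating proves the second bound. ∎

### B.3 Proof of Lemma A.3

Let $\Delta$ be the Laplacian of $\mathbb R^{2d}$. Put $f=\Delta u/4$ and $y=z^*\xi$. Since $(th'(t))'=e^{-t}$ and $\nu$ has mass zero,

$$
f=\int re^{-|x^\top z|^2}d\nu,\qquad y=-\int e^{-|x^\top z|^2}d\nu .
$$

As $r=1$ under $\sigma$ and $\int(r-1)\,dp=0$, we obtain $f=\rho-y$.

For a compactly supported $C^{1,1}$ function $\phi\ge0$, Bochner's identity $\frac12\Delta|\nabla u|^2=\|\nabla^2u\|_F^2+\nabla u\cdot\nabla\Delta u$ gives

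$$
\frac12\int|\nabla u|^2\Delta\phi\ \ge\ -\int\phi(\Delta u)^2-\int\Delta u\,\nabla\phi\cdot\nabla u .
$$

This integrated form extends from smooth $u$ to $u\in C^2$ by mollification. Take $\phi=\chi(s)$, where

$$
\chi(s)=\int_s^\infty e^{-t}(1-e^{t/2-3d})_+\,dt .
$$

Then $\chi$ vanishes for $s\ge6d$, and $0\le\chi\le e^{-s}$ and $|\chi'|\le e^{-s}$. We have

$$
|\nabla u|^2=4|\xi|^2,\qquad\Delta\phi=4N(s\chi''+d\chi'),\qquad\nabla\phi\cdot\nabla u=4N\chi'y .
$$

Consequently,

$$
\int_{s\le6d}(s\chi''+d\chi')|\xi|^2\ \ge\ -\int_{s\le6d}e^{-s}\Big(\frac2Nf^2+2|fy|\Big). \tag{5}
$$

For $s<6d$, using $de^{-2d}\le1/8$,

$$
s\chi''+d\chi'=e^{-s}\big[s-d+(d-s/2)e^{s/2-3d}\big]\le e^{-s}(s-d+1/8).
$$

On the same set, $y^2\le6d|\xi|^2/N$. Young's inequality then gives $2|\rho y|\le96d\rho^2/N+|\xi|^2/16$. Also $6y^2\le|\xi|^2/16$, because $N\ge600d$. Hence

$$
\frac2Nf^2+2|fy|\le\frac4N\rho^2+6y^2+2|\rho y|\le\frac{100d}N\rho^2+\frac18|\xi|^2 .
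$$

Substituting both bounds in (5) proves the lemma. ∎

### B.4 Proof of Lemma A.4

Under $\sigma$, write $M=NI+E$. The matrix $E$ is a sum of $n$ independent centered matrices of Frobenius norm at most one. Thus $\mathbb E\|E\|_F^2\le n$ and $\mathbb E\|E\|_F^4\le3n^2$. We have

$$
M^{-1}=N^{-1}I-N^{-2}E+N^{-2}E^2M^{-1},\qquad\|M^{-1}\|\le\frac2N+\frac{4\|E\|_F^2}{LN^2},
$$

where the inequality follows by separating the cases $\|E\|_F\le N/2$ and $\|E\|_F>N/2$. Therefore

$$
0\le F(\sigma)-\frac dN\le\Big(2+\frac{12d}L\Big)\frac n{N^3}.
$$

Let $p$ be competitive. The AM–GM inequality and Jensen's inequality give

$$
J(p)\ge d\log(d/F(p))\ge d\log N-O(n/N^2). \tag{6}
$$

By Lemma A.1, $J(p_\tau)$ is concave. Lemma A.2 and $J(\sigma)\le d\log N$ then yield $J(p)\le d\log N-nV/(2dN)^2$. With (6), this shows that $V=O(1)$.

Let $t_j\in(-1,d]$ be the eigenvalues of $\frac nN(\Sigma-I/d)$. They sum to zero, so

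$$
J(p)\le\log\det(LI+n\Sigma)=d\log N+\sum_j\log(1+t_j)\le d\log N-\frac{\sum_jt_j^2}{2(1+d)^2}.
$$

With (6), this gives $\Sigma-I/d=O(n^{-1/2})$. ∎

### B.5 Proof of Proposition A.5

**Step 1: the tilted second moments.** For all $x$ and $z$,

$$
1-e^{-|x^\top z|^2}\le\min(1,r|z|^2)\le\Big(|z|^2+\frac1N\Big)\frac r{1+r/N}. \tag{7}
$$

By Lemma A.4, $\int r^2(1+r/N)^{-1}dp_\tau\le2V+2=O(1)$. Hence $H_\tau=I/d+O(n^{-1/2}+|z|^2)$. Dividing by $Z_\tau$, we get

$$
\Gamma_\tau(z)=I/d+O(n^{-1/2}+|z|^2)\qquad(|z|\le1). \tag{8}
$$

Choose $\epsilon=\Lambda^{-c}\le1$ so that $\Gamma_\tau(z)\succeq I/(2d)$ whenever $|z|^2\le\epsilon$.

On that ball, (1) gives $\theta_\tau\le3d/N$, which is less than $|z|^2/2$ when $s>6d$. Also $\theta_\tau<d/L$ everywhere. These two bounds prove the inclusion for $\mathcal B$.

For a unit vector $\omega\in\mathbb C^d$,

$$
-\frac{d}{dt}\log Z_\tau(\sqrt t\,\omega)=\omega^*\Gamma_\tau(\sqrt t\,\omega)\,\omega\ge0 . \tag{9}
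$$

In particular, $Z_\tau\le e^{-\epsilon/(2d)}$ on $\mathcal B$.

It remains to bound from below

$$
\frac{\ddot F}{n(n-1)}-\frac{Q_\tau}{28d}=\frac1N\int\Big(s-N\theta_\tau-\frac{s+d}{28d}\Big)W_\tau|\xi|^2 . \tag{10}
$$

**Step 2: the ball $s\le6d$.** Here $|z|^2=O(1/n)$, so (8) gives $\Gamma_\tau=I/d+O(n^{-1/2})$. If the eigenvalues of $\Gamma_\tau$ lie in $[\gamma_-,\gamma_+]$, then

$$
(L+(n-d)\gamma_-)^{d-1}\le P(L)\le(L+n\gamma_+)^{d-1}.
$$

Combining this with (9) and (1), we obtain

$$
W_\tau=\pi^{-d}N^{d-1}e^{-s}(1+O(n^{-1/2})),\qquad N\theta_\tau\le d-1+O(n^{-1/2}).
$$

The bracket in (10) is thus at least $s-d+5/8$. Its product with $W_\tau$ is at least $\pi^{-d}N^{d-1}e^{-s}(s-d+1/4)$, because $|s-d+5/8|\le6d$.

By (7) and Cauchy–Schwarz,

$$
|\rho|\le\frac{7d}N\sqrt{V(2V+2)}=O(\sqrt V/N).
$$

Since $\int e^{-s}=\pi^dN^{-d}$, Lemma A.3 shows that this ball contributes at least $-O(V/N^5)$ to (10).

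**Step 3: the region $s>6d$.** Here $(s+d)/(28d)\le s/2$. The integrand in (10) is therefore nonnegative outside $\mathcal B$, and $\mathcal B$ contributes at least $-\frac dL\int_{\mathcal B}W_\tau|\xi|^2$.

Since $\operatorname{tr}\Gamma_\tau\le1/Z_\tau$, we have $P(L)\le((L+n)/Z_\tau)^{d-1}$. Using $|\xi|\le2|z|$ and integrating the Gaussian factor,

$$
\frac dL\int_{\mathcal B}W_\tau|\xi|^2\le\frac{4d^2}{L^3}\Big(1+\frac nL\Big)^{d-1}\exp\Big(-\frac{(n-d-1)\epsilon}{2d}\Big)\le e^{-n^{3/4}} .
$$

**Step 4: integration in $\tau$.** Taylor's formula reads

$$
F(p)-F(\sigma)=\dot F|_{\tau=0}+\int_0^1(1-\tau)\ddot F\,d\tau .
$$

Insert Lemma A.2 and the bounds on (10). Because $n/N^2\le d^2/n$, the error $O(n^2V/N^5)$ is at most half of $nV/(dN)^3$. This proves (2). ∎

### B.6 Proof of Proposition 4.1

Take $\Lambda=d+1/L$. If $p\simeq\sigma$, then $F(p)=F(\sigma)$. We must show conversely that $F(p)\le F(\sigma)$ implies $p\simeq\sigma$. Assume $F(p)\le F(\sigma)$, so that (2) applies.

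Write $x=\sqrt r\,\omega$ with $|\omega|=1$, using a fixed $\omega$ when $x=0$. Let $p^\circ$ be the law of $\omega$ under $p$. Define $\nu^\circ$ and $\xi^\circ$ from $p^\circ$ as before, and set $m_j=\int\omega^{\otimes2j}d\nu^\circ$. Put $t=L+n$. Applying (3) with $A=tI$ and expanding the logarithm gives

$$
\sum_{j\ge1}\frac{|m_j|^2}{j(t+1)^{2j}}=\pi^{-d}t^{d-1}\int e^{-t|z|^2}|\xi^\circ|^2 . \tag{11}
$$

We claim that $\mathcal B=\emptyset$. Suppose not. Then $L<2d/\epsilon=O(1)$, and in particular $t\le2n$.

**Step 1: many moments nearly match.** We have $W_\tau\ge\pi^{-d}L^{d-1}e^{-t|z|^2}$ everywhere. Hence, for all $\tau$,

$$
\mathcal D:=\pi^{-d}t^{d-1}\int e^{-t|z|^2}|\xi|^2\le\frac Nd\Big(\frac tL\Big)^{d-1}Q_\tau .
$$

It follows from (2) that $V$ and $\mathcal D$ are both at most $e^{-3n^{2/3}}$.

Cauchy–Schwarz gives $\int|r-1|\,dp\le\sqrt{2V}$. The integrand that defines $\xi$ has $r$-derivative $\omega\,(\omega^\top z)e^{-r|\omega^\top z|^2}$, whose norm is at most $|z|$. Thus $|\xi-\xi^\circ|\le|z|\sqrt{2V}$, and the right side of (11) is at most $2\mathcal D+4V$. Therefore

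$$
|m_j|\le e^{-n^{2/3}}\qquad(j\le\sqrt n+1).
$$

For every $j$ we also have $|m_j|\le2$.

**Step 2: the tilted second moments nearly match.** Let $|z|^2\le T:=2d/L$, and note that $T=O(1)$. Expand $e^{-|\omega^\top z|^2}$ in its power series. Both $\int e^{-|\omega^\top z|^2}d\nu^\circ$ and $\int\omega\omega^\top e^{-|\omega^\top z|^2}d\nu^\circ$ have norm at most

$$
e^{T-n^{2/3}}+2\sum_{j>\sqrt n}\frac{T^j}{j!}\le3e^{eT-\sqrt n}.
$$

The functions $e^{-r|\omega^\top z|^2}$ and $re^{-r|\omega^\top z|^2}$ are $(1+T)$-Lipschitz in $r$. Replacing $\nu^\circ$ by $\nu$ thus adds at most $(1+T)\sqrt{2V}$. We conclude that

$$
|Z_\tau-Z_0|+\|H_\tau-H_0\|\le e^{-\sqrt n/2}.
$$

Since $Z_\tau\ge e^{-T}$ and $\|\Gamma_0\|\le1$, this implies $\|\Gamma_\tau-\Gamma_0\|\le e^{T-\sqrt n/2}$.

**Step 3: the tilted sphere is nondegenerate.** Write $|x^\top z|^2=x^\top Sx$ with $S=\operatorname{Re}(zz^*)$. Choose an orthonormal eigenbasis $v_i$ of $S$, with eigenvalues $S_i\in[0,|z|^2]$ and coordinates $x_i$. By symmetry, $\Gamma_0$ is diagonal in this basis.

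The tangent field $x_i(v_i-x_ix)$ on the sphere has divergence $1-dx_i^2$. Integration by parts against $e^{-x^\top Sx}d\sigma$ gives

$$
1=\frac1{Z_0}\int x_i^2\,(d+2S_i-2x^\top Sx)\,e^{-x^\top Sx}d\sigma\le(d+2|z|^2)(\Gamma_0)_{ii}.
$$

By Step 2, $\Gamma_\tau\succeq I/(2d+4T)$ whenever $|z|^2\le T$. Then (1) gives $\theta_\tau=O(1/n)<\epsilon/2$ on that ball. This contradicts $\emptyset\ne\mathcal B\subset\{\epsilon<|z|^2<T\}$, and proves the claim.

**Step 4: equality.** With $\mathcal B=\emptyset$, inequality (2) forces $V=0$ and $\xi\equiv0$. Thus $p$ is supported on the sphere, and (11) shows that every $m_j$ vanishes. The symmetrization of $p$ has the same moments as $\sigma$, so it equals $\sigma$. ∎

### B.7 Proof of Theorem 4.4

If $p\simeq\sigma$, then $\Sigma$ and the law of $M$ are the same as under $\sigma$. By rotation invariance, $R(\sigma)$ is a multiple of $I$.

**Case 3.** We have $\|R(p)\|\ge F(p)/d$ and $\|R(\sigma)\|=F(\sigma)/d$. Apply Proposition 4.1.

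**Case 4.** Let $\mathbf X$ be the design matrix and write $\tilde w=Cy$. Average the conditional risk over $w\sim\sigma$. Completing the square gives

$$
\tfrac1d\|C\mathbf X-I\|_F^2+\eta^2\|C\|_F^2\ \ge\ \eta^2\operatorname{tr}(d\eta^2I+\mathbf X^\top\mathbf X)^{-1},
$$

with equality for ridge regression with $L=d\eta^2$. Hence $\mathcal R(p)\ge\eta^2F(p)$ at this value of $L$.

If $p\simeq\sigma$, the risk of ridge regression is an increasing function of $|w|$ alone. Its supremum over the ball equals its average over the sphere, so $\mathcal R(p)=\eta^2F(\sigma)$. Proposition 4.1 completes this case.

**Cases 1 and 2.** Let $\Lambda$ be the base of the power in the stated threshold. In both cases $\Lambda\ge d+\lambda+1/\lambda$. Put $q=n/N=1/(\lambda+1/d)$. By Lemma A.4, $nR(\sigma)=q_nI$ with $q_n=q+O(1/n)$.

Suppose that $p$ is at least as good as $\sigma$ for the criterion in question. Write $D=\Sigma-I/d$ and $\delta=\|D\|$. We show that $\delta=0$ and $F(p)\le F(\sigma)$.

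Let $\mu\in[1/d,1]$ be the top eigenvalue of $\Sigma$, with unit eigenvector $v$. Jensen's inequality gives $v^\top nR(p)v\ge1/(\mu+\lambda)$. Therefore $\mu/(\mu+\lambda)\le q_n/d$ in case 1, and $\mu/(\mu+\lambda)^2\le q_n^2/d$ in case 2. Now use

$$
\frac\mu{\mu+\lambda}-\frac qd=\frac{\lambda q(\mu-1/d)}{\mu+\lambda},\qquad
\frac\mu{(\mu+\lambda)^2}-\frac{q^2}d=\frac{q^2(\mu-1/d)(\lambda^2-\mu/d)}{(\mu+\lambda)^2}. \tag{12}
$$

In both cases we get $\mu-1/d=O(1/n)$. Since $D$ has trace zero, $\delta=O(1/n)$. In particular, $\Sigma$ is invertible.

Set $b=1$ in case 1 and $b=1/2$ in case 2. The assumption on $p$ implies

$$
nR(p)\preceq q_n(d\Sigma)^{-b}=q_n(I-bdD)+O(\delta^2). \tag{13}
$$

In case 2, this follows from $(nR(p))^2\preceq q_n^2(d\Sigma)^{-1}$ and the operator monotonicity of the square root.

Taking traces in (13) gives $F(p)-F(\sigma)\le O(\delta^2/n)$. Since $n/N^3=q^3/n^2$, the distribution $p$ is competitive. Moreover $\mathcal B=\emptyset$, because $2d/L=O(1/n)<\epsilon$. Inequality (2) now yields

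$$
V=O(n\delta^2),\qquad n^3\int_0^1(1-\tau)Q_\tau\,d\tau=O(\delta^2).
$$

Step 2 of Section B.5 gives $\theta_\tau\le d/N$ for $s\le6d$, and $\theta_\tau\le|z|^2/2$ elsewhere. Lemma A.1 therefore gives $\|\ddot R\|\le2n^2Q_\tau$. By Taylor's formula,

$$
nR(p)=q_nI+n\dot R|_{\tau=0}+O(\delta^2). \tag{14}
$$

To compute the linear term, take $A$ and $\alpha=\omega^\top A^{-1}\omega$ as in Section B.2, with $x=\sqrt r\,\omega$. Put $B=nA^{-1}$, so that $\|B\|\le1/\lambda$ and $\alpha\le1/L$. By Sherman–Morrison,

$$
n\dot R|_{\tau=0}=-\int r\,\mathbb E\frac{B\omega\omega^\top B}{1+r\alpha}\,d\nu .
$$

Replacing the denominator by $1+\alpha$ changes this matrix by at most

$$
\frac1{\lambda^2}\int\frac{r|r-1|}{L+r}\,dp\le\frac{\sqrt{V(2V+2)}}{\lambda^2L}=O(\delta/\sqrt n).
$$

By rotation invariance, $\mathbb E[B\omega\omega^\top B/(1+\alpha)]=c_1\omega\omega^\top+c_2I$, with constants independent of $\omega$. The resolvent identity gives

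$$
\mathbb E\|B-qI\|\le\lambda^{-2}\,\mathbb E\|A/n-I/q\|=O(n^{-1/2}),
$$

so $c_1=q^2+O(n^{-1/2})$. Since $\int r\,d\nu=0$ and $\int xx^\top d\nu=D$, equation (14) becomes

$$
nR(p)=q_nI-q^2D+O(\delta/\sqrt n).
$$

Comparing with (13), we obtain

$$
q(bd-q)\,\lambda_{\max}(D)\le O(\delta/\sqrt n).
$$

The factor $bd-q$ equals $qd\lambda$ in case 1 and $q(d\lambda-1)/2$ in case 2, where $d\lambda>\sqrt2$. Thus $q(bd-q)\ge\Lambda^{-c}$ for an absolute $c$. Also $\lambda_{\max}(D)\ge\delta/d$. For $a$ large, these bounds force $\delta=0$. Then (13) gives $F(p)\le F(\sigma)$, and Proposition 4.1 gives $p\simeq\sigma$.

**Sharpness in case 2.** Let $p$ be uniform on $\{v,-v\}$, where $|v|=1$. Then $\mathcal E_{\rm ball}(p)=\lambda^2/(1+\lambda)^2$ for every $n$. If $\lambda\le d^{-1/2}$, the second identity in (12) with $\mu=1$ shows that this is at most $\lambda^2q^2/d$.

Under $\sigma$, the variable $v^\top Mv$ is not constant, so Jensen's inequality gives $q_n>q$. Hence $\mathcal E_{\rm ball}(\sigma)=\lambda^2q_n^2/d>\mathcal E_{\rm ball}(p)$. ∎

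## C Proofs: Kernel Ridge Regression

Every nonzero finite signed measure $\nu$ on the sphere has a nonzero moment. Thus, for $t>0$,

$$
\iint e^{t\,x^\top y}\,d\nu\,d\nu=\sum_{j\ge0}\frac{t^j}{j!}\Big|\int x^{\otimes j}d\nu\Big|^2>0 . \tag{15}
$$

**Proof of Proposition 4.3.** Let $p\ne\sigma$ be supported on the sphere, and set $\nu=p-\sigma$ and $p_\tau=\sigma+\tau\nu$. If $n-1$ samples have law $\sigma$, the expected log-determinant does not depend on the remaining sample. Hence $\dot{\mathcal I}=0$ at $\tau=0$.

Let $\Phi$ be a feature map of the kernel. With $X_i\sim p_\tau$, define

$$
A=LI+\sum_{i\le n-2}\Phi(X_i)\otimes\Phi(X_i),\qquad \alpha(x)=\langle\Phi(x),A^{-1}\Phi(x)\rangle,\qquad\Psi(x)=\frac{A^{-1/2}\Phi(x)}{\sqrt{1+\alpha(x)}} .
$$

Adding two samples $x,y$ increases the log-determinant by

$$
\log(1+\alpha(x))+\log(1+\alpha(y))+\log\big(1-\langle\Psi(x),\Psi(y)\rangle^2\big).
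$$

Since $|\Psi|^2\le e^\kappa/(L+e^\kappa)<1$, we may expand the last logarithm. This gives

$$
\ddot{\mathcal I}=-n(n-1)\,\mathbb E\sum_{j\ge1}\frac1j\Big|\int\Psi^{\otimes2j}d\nu\Big|^2 .
$$

The operator $A$ is invertible, so the term $j=1$ can vanish only if $\int\Phi\otimes\Phi\,(1+\alpha)^{-1}d\nu=0$. This is excluded by (15), applied with $t=2\kappa$ to the measure $(1+\alpha)^{-1}\nu$. Thus $\ddot{\mathcal I}<0$ on $[0,1]$, and $\mathcal I(p)<\mathcal I(\sigma)$. ∎

## D Proofs: $k$-Nearest Neighbors

**Proof of Proposition 4.2.** We use the standard binomial description of neighbor distances (Biau and Devroye, 2015). At a query $x$, the absolute bias is at most the expected average distance to the $k$ nearest samples. The target $g=\operatorname{dist}(x,\cdot)$ attains this bound.

Let $B(x,t)$ be the geodesic ball, and put $\psi(v)=\mathbb E(k-\mathrm{Bin}(n,v))_+$. The expected number of the $k$ nearest samples that lie outside $B(x,t)$ is $\psi(p(B(x,t)))$. Therefore

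$$
\mathcal E_{n,k}(p)=\sup_x\frac1k\int_0^\pi\psi\big(p(B(x,t))\big)\,dt .
$$

For $0<v<1$ and $1\le k<n$,

$$
\psi''(v)=n(n-1)\,\mathbb P(\mathrm{Bin}(n-2,v)=k-1)>0,
$$

so $\psi$ is strictly convex. By Fubini's theorem, the average of $p(B(x,t))$ over $x\sim\sigma$ is the $\sigma$-measure of a ball of radius $t$. Bounding the supremum below by the average and applying Jensen's inequality gives $\mathcal E_{n,k}(p)\ge\mathcal E_{n,k}(\sigma)$.

If equality holds, then $\nu=p-\sigma$ satisfies $\nu(B(x,t))=0$ for almost every $(x,t)$. Integrating in $t$ against $e^{\cos t}\sin t$ shows that $\int e^{x^\top y}d\nu(y)=0$ for almost every $x$. By continuity this holds for every $x$, and (15) gives $\nu=0$. ∎
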